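# Counting the Equilibria of Gradient Conjugate Priors: Odd Versus Even Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gradient conjugate prior (GCP) network fits the location, scale and degrees of freedom $2\alpha$ of a Student's t-distribution. For scalar Gaussian labels with a sufficiently small proportion of suitably regular outliers, the learning process is known to have one equilibrium. We ask how many equilibria arbitrary labels can create, and find that the answer depends on the parity of their dimension $d$. If $d$ is odd, in particular for scalar labels, the number of equilibria with $\alpha\ge\alpha_0>1/2$ is bounded by a constant independent of the data and the sample size. If $d$ is even, there is no such bound: finite training sets can have arbitrarily many local minima of the loss in any prescribed range of $\alpha>1/2$. In even dimensions there is also a compactly supported distribution for which every $\alpha>0$ gives an equilibrium, all with the same loss. The same statements hold for the critical points of the classical multivariate t-likelihood.

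## 1 Introduction

Fitting a heavy-tailed distribution is a standard protection against wrongly labeled samples [4]. The GCP networks of Gurevich and Stuke [1, 2] also learn how heavy the tails should be. For each input, the network outputs the parameters of a conjugate prior, whose marginal is Student's t-distribution with $2\alpha$ degrees of freedom. The ground truth variance is then recovered from an equilibrium of the learning process, by a correction that depends on $\alpha$.

This procedure presumes that the data single out an equilibrium. In [1, Theorem 3.1], uniqueness is established for scalar labels with distribution
$$(1-\varepsilon)p_{\rm g}+\varepsilon p_{\rm o}.$$
Here $p_{\rm g}$ is Gaussian, $p_{\rm o}$ is a fixed density subject to smoothness, decay and moment conditions, and $\varepsilon$ is sufficiently small. We drop all these assumptions and ask *how many equilibria the labels can create*. We allow labels in $\mathbb R^d$. As in [1], we fix the input and count equilibria in the space of the parameters of the marginal distribution.

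We obtain two main results. **1.** For odd $d$ and any $\alpha_0>1/2$, the number of equilibria with $\alpha\ge\alpha_0$ is at most a constant $N(d,\alpha_0)$ (Theorem 3.1). This includes the setting $d=1$ of [1] and the whole range $\alpha>1$ of finite predictive variance. **2.** For even $d$, the equilibria can fill a curve along which $\alpha$ runs over $(0,\infty)$ (Theorem 4.1), and finite training sets can have arbitrarily many local minima (Theorem 4.2).

The examples in Sec. 5 show that, already for $d=1$, the equilibrium need not be unique and some lower bound on $\alpha$ is necessary.

### 1.1 Main idea

For fixed $\alpha>1/2$, the equations for the location and the scale matrix have at most one solution. After eliminating these variables, Rolle's theorem reduces the problem to counting the critical points of
$$\Delta(w)=\ell(w)-\tau(w),\qquad w=1/(2\alpha+d).$$
The function $\ell$ is the log-determinant of a matrix fitted to the data. The function $\tau$ does not depend on the data and is built from $\Gamma(\alpha+d/2)/\Gamma(\alpha)$.

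We show that an unbounded number of equilibria produces, in the limit, a distribution with $\ell\equiv\tau$. For this distribution, $\ell$ extends to a bounded holomorphic function of $\alpha$ outside a neighborhood of fixed width of the negative half-axis. For odd $d$, the gamma ratio has infinitely many poles, and they make $\tau$ unbounded in that region. This is a contradiction.

For even $d$, the gamma ratio is a polynomial and the obstruction disappears. We then construct a distribution with $\ell'\equiv\tau'$ by a conformal mapping argument.

### 1.2 Related work

For *fixed* degrees of freedom $2\alpha>1$, existence and uniqueness of the t-estimates of location and scatter are due to Kent and Tyler [5]. They were extended to general distributions in [6]; see also the survey [7]. We use the reduction in [5] to a scatter problem in dimension $d+1$, and geodesic convexity as presented in [7].

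Less is known when $\alpha$ is learned. Scalar Gaussian labels give no equilibrium [2], and small contaminations give one under the assumptions of [1]. The closest work for general samples is that of Hasannasab, Hertrich, Laus and Steidl [8]. For known location, they show that the loss either has a minimizer or is minimized in the Gaussian limit. They also study the zeros of the equation for $\alpha$ with location and scatter frozen. The likelihood can be unbounded for small $\alpha$ [9], and nearly flat objective functions for the degrees of freedom were observed numerically in [10]. The same marginal likelihood, with $\alpha>1$, underlies deep evidential regression [3]. We know of no earlier data-independent bound on the number of solutions of the joint equations, and no earlier example in which all $\alpha$ fit equally well.

Both kinds of behavior occur in other models. The negative binomial likelihood is unimodal [11], whereas Gaussian mixtures can have arbitrarily many critical points [12]. In the t-family, they alternate with the dimension.

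Our passage from local finiteness to a uniform bound follows the compactness scheme familiar from the study of limit cycles [13]. Lemma A.2 combines a majorant estimate of Maillet type with Watson's uniqueness argument. The function that we invert for even $d$ is a reparametrized S-transform from free probability [14]. The distribution in Sec. 5.3 appeared in that context in [15, 16].

## 2 The GCP approach

### 2.1 Equations for equilibria

Throughout, the label $y\in\mathbb R^d$ has a distribution $P$ with $\mathbb E\ln(1+|y|)<\infty$, which is exactly the condition for the loss to be finite. Empirical distributions are included. We set
$$k=d/2,\qquad q=d+1,\qquad \lambda=2\alpha+d,\qquad w=1/\lambda .$$

A normal-gamma prior ($d=1$) or a normal-Wishart prior ($d\ge1$) has a Student's t marginal. Its parameters are $m\in\mathbb R^d$, a positive definite matrix $S$, and $\alpha>0$. By [2, Lemma 2.1], the GCP update is gradient descent for the negative marginal log-likelihood. Up to an additive constant, the expected loss is
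$$L(m,S,\alpha)=\ln\frac{\Gamma(\alpha)}{\Gamma(\alpha+k)}+\frac12\ln\det S+(\alpha+k)\,\mathbb E\ln(1+Q),\tag{1}$$
where $z=y-m$ and $Q=z^\top S^{-1}z$. An *equilibrium* is a critical point $(m,S,\alpha)$ of $L$, that is, a solution of
$$\mathbb E\frac{z}{1+Q}=0,\qquad \lambda\,\mathbb E\frac{zz^\top}{1+Q}=S,\tag{2}$$
$$G:=\mathbb E\ln(1+Q)+\Psi(\alpha)-\Psi(\alpha+k)=0,\tag{3}$$
where $\Psi=\Gamma'/\Gamma$. For $d=1$ and $S=2\sigma$, these are the equations $F=H=G=0$ of [1, Sec. 2.2].

### 2.2 Reduction to one equation

Set
$$h(\alpha)=2\ln\frac{\Gamma(\alpha+k)}{\Gamma(\alpha)}+\lambda\bigl(\Psi(\alpha)-\Psi(\alpha+k)\bigr)+d,\qquad\text{so that}\quad h'=\lambda\bigl(\Psi'(\alpha)-\Psi'(\alpha+k)\bigr).$$
Let $g(\alpha)$ be the value of $G$ along a smooth curve $(m(\alpha),S(\alpha))$ of solutions of (2). By (2), the derivative of $\mathbb E\ln(1+Q)$ along this curve is $-\lambda^{-1}(\ln\det S)'$. Hence
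$$\frac{dL}{d\alpha}=g,\qquad g'=\lambda^{-1}\,(h-\ln\det S)'.\tag{4}$$

Next, let $v=(y,1)\in\mathbb R^q$ and consider the equation
$$\mathbb E\frac{vv^\top}{1+w\,v^\top Av}=A^{-1}\tag{5}$$
for a positive definite matrix $A$. We define
$$\ell(w)=\ln\det A(w),\qquad \tau(w)=d\ln\alpha-h(\alpha)-q\ln(1-qw),\qquad \Delta=\ell-\tau .$$
The following lemma is essentially contained in [5–7]. We include the proof to fix the normalizations.

**Lemma 2.1.** *The set $J$ of those $\alpha>1/2$ for which (2) is solvable is empty or an open half-line unbounded above. It coincides with the set of $\alpha>1/2$ for which (5) is solvable. For $\alpha\in J$, both solutions are unique and analytic in $\alpha$, the solution of (2) is a nondegenerate global minimizer of $L(\cdot,\cdot,\alpha)$, and*
$$h-\ln\det S=\Delta(w)-d\ln2.\tag{6}$$

*Proof.* The identity $1+v^\top Bv=c(1+Q)$, required for all $y$, defines a diffeomorphism between positive definite matrices $B$ and triples $(m,S,c)$ with $c>1$. We have $\det B=c^d(c-1)/\det S$, and therefore
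$$\Phi(B):=\lambda\,\mathbb E\ln(1+v^\top Bv)-\ln\det B=\lambda\,\mathbb E\ln(1+Q)+\ln\det S+\bigl[2\alpha\ln c-\ln(c-1)\bigr].$$
The only critical point of the bracket is its minimizer $c=2\alpha/(2\alpha-1)$. The critical point equation for $\Phi$ is (5) with $B=wA$. This gives the equivalence of (2) and (5), and formula (6).

If (5) is solvable, then $v$ is not confined to a proper subspace. Consider a curve $B^{1/2}e^{tH}B^{1/2}$ with symmetric $H\neq0$. Along it, the log-determinant is linear and the integrand has the form $\ln(1+\sum_ib_ie^{t\eta_i})$ with $b_i\ge0$. The integrand is convex, with positive second derivative unless $HB^{1/2}v=0$. Thus $\Phi$ has positive second derivative along all such curves. Consequently, $\Phi$ is coercive and its critical point is a unique nondegenerate minimizer.

Increasing $\lambda$ increases $\Phi$, and so preserves coercivity. Openness and analyticity follow from the implicit function theorem. ∎

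## 3 Uniform bound in odd dimensions

In this section, we state that no choice of outliers, in any proportion, can create more than a fixed number of equilibria. No upper bound on $\alpha$ is imposed, so the count includes all equilibria that bifurcate from infinity.

**Theorem 3.1.** *Let $d$ be odd and $\alpha_0>1/2$. There is $N(d,\alpha_0)<\infty$ such that, for every distribution $P$, system (2), (3) has at most $N(d,\alpha_0)$ solutions with $\alpha\ge\alpha_0$.*

The proof is in Appendix A. From now on, $N(d,\alpha_0)$ denotes the smallest such constant.

In particular, the univariate t-likelihood has at most $N(1,1)$ critical points with finite variance, whatever the sample and its size.

## 4 Continuum of equilibria in even dimensions

Let $X>0$ be a bounded random variable, and let $e_1,\dots,e_d$ be the standard basis. We denote by $P_X$ the distribution obtained by choosing one of the vectors
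$$\sqrt X\,e_1,\ e_2,\ \dots,\ e_d$$
with equal probabilities and multiplying it by an independent symmetric sign. For even $d$, we have
$$h(\alpha)=d\ln\alpha+2R(\alpha),\qquad R(\alpha)=\sum_{j=0}^{k-1}\left[\ln\Bigl(1+\frac j\alpha\Bigr)-\frac{k-j}{\alpha+j}\right].\tag{7}$$

**Theorem 4.1.** *Let $d$ be even. There is a bounded random variable $X>0$ such that, for $P=P_X$ and every $\alpha>0$, the parameters*
$$m=0,\qquad S=\operatorname{diag}\bigl(\alpha e^{2R(\alpha)},\ \alpha/k,\ \dots,\ \alpha/k\bigr)$$
*form an equilibrium. The loss is the same at all these equilibria. Each of them with $\alpha>1/2$ is a global minimizer of $L$ on $\{\alpha>1/2\}$.*

Thus even infinitely many samples may carry no preference between nearly Cauchy and nearly Gaussian tails. Perturbing this distribution gives the next theorem.

**Theorem 4.2.**

1. *Let $d$ be even, let $U\subset(1/2,\infty)$ be a nonempty open interval, and let $n\ge1$. There is a finite training set in general position for which $L$ has at least $n$ local minima with distinct values $\alpha\in U$.*
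2. *For every $\alpha_0>1/2$, we have $N(d,\alpha_0)\to\infty$ as $d\to\infty$ through odd integers.*

Both theorems are proved in Appendix B.

## 5 Examples

### 5.1 Nonuniqueness for scalar labels

Let $d=1$ and $P_0=\frac35\delta_0+\frac15(\delta_{-1}+\delta_1)$. For $\alpha>3/4$, the solution of (2) is $m=0$, $S=2\lambda/5-1$. The corresponding function $g=g_0$ satisfies
$$g_0(1)=\tfrac25\ln6+2\ln2-2>0,\qquad g_0(2)=\tfrac{12}5\ln2-\tfrac53<0,\qquad g_0(\infty)=0.$$
Fix $0<b<|g_0(2)|$ and add a proportion $\varepsilon$ of outliers, split equally between $\pm e^{b/(2\varepsilon)}$. As $\varepsilon\to0$, the solution $S$ converges to the one above, and $g\to g_0+b$ pointwise. Hence, for small $\varepsilon$, the function $g$ changes sign at least twice on $(1,\infty)$. Thus $N(1,1)\ge2$.

### 5.2 Infinitely many equilibria with small $\alpha$

Let $d=1$ and $P=(1-\varepsilon)\mathcal N(0,1)+\varepsilon P_{\rm o}$ with any $\varepsilon\in(0,1)$. Put $p_1=1/2$ and $p_{j+1}=\exp(-p_j^{-2})$. Let $P_{\rm o}$ be symmetric, with mass $p_j$ on $\{y^2=p_{j+1}\}$ and the remaining mass on $\{\pm1\}$.

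For each $S>0$, system (2) holds with $m=0$ and $2\alpha=\theta/(1-\theta)$, where $\theta=\mathbb E[S/(S+y^2)]$. As $S\to0$, we have $\theta\to0$ and
$$(1-\varepsilon)\ln\frac1S-\frac2\theta-O(1)\le G\le\ln\frac1S-\frac2\theta+O(1).$$
At $S=p_{j+1}$, we have $\theta\ge\varepsilon p_j/2$, so $G>0$ for large $j$. At $S=p_{j+1}^2$, we have $\theta=O(p_{j+1})$, so $G<0$ for large $j$. Hence there are infinitely many equilibria, with $\alpha\to0$.

### 5.3 A rotationally symmetric example in the plane

Let $d=2$, and let $X$ have the distribution on $[0,e]$ with moments $n^n/n!$. By [16, Sec. 4.2],
$$\mathbb E\frac{s}{s+X}=\frac1{1+W_0(1/s)},$$
where $W_0$ is the Lambert function. Let $y$ be rotationally symmetric with $|y|^2=X$. Then (2) holds with $m=0$ and $S=\alpha e^{-1/\alpha}I$, so that $\ln\det S=h$. By (4) and $g(\infty)=0$, every $\alpha>0$ gives an equilibrium, and all have the same loss.

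Following [1], define the prognostic variance as the number $V_{\rm p}$ for which $\mathcal N(0,V_{\rm p}I)$ gives the same solution of (2) at the same $\alpha$. Thus $V_{\rm p}=\alpha e^{-1/\alpha}/s_{\rm g}(\alpha)$, where $s_{\rm g}I$ solves (2) for $\mathcal N(0,I)$. We have $s_{\rm g}\sim2\alpha$ as $\alpha\to\infty$, and $s_{\rm g}\ln(1/s_{\rm g})\sim2\alpha$ as $\alpha\to0$. So these equally good equilibria yield every prognostic variance in $(0,1/2)$.

## 6 Conclusion

For each $\alpha_0>1/2$, the number of GCP equilibria with $\alpha\ge\alpha_0$ admits a data-independent bound if and only if the dimension of the labels is odd. In even dimensions, the loss may fail entirely to determine $\alpha$, and with it the variance correction.

Our bound comes from compactness, and we do not know its value even for $d=1$. We also leave open whether Theorem 3.1 holds for $0<\alpha_0\le1/2$.

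## Appendix A. Proof of Theorem 3.1

Let $d$ be odd. By Lemma 2.1, the function $\ell$ is defined on a possibly empty interval $(0,\bar w)$ with $\bar w\le1/q$.

We first record the asymptotics of $\tau$. In the right half-plane, Stirling's series for $\ln\Gamma(\lambda)$ and $\Psi(\lambda)$, truncated after the power $\lambda^{-n}$, have remainders at most $K^{n+1}(n+1)!\,|\lambda|^{-n-1}$ for $|\lambda|\ge 1$, with an absolute constant $K$ [17]. The recurrence and duplication formulas express $\Gamma(\alpha+k)/\Gamma(\alpha)$ through $\Gamma(\lambda/2)$, $\Gamma(\lambda)$ and elementary functions. Hence there are numbers $t_j$ and $K_0=K_0(d)$ such that
$$|t_j|\le K_0^j\,j!,\qquad \Bigl|\tau(w)-\sum_{j=1}^nt_jw^j\Bigr|\le K_0^{n+1}(n+1)!\,|w|^{n+1}\tag{8}$$
for all $n$, whenever $\operatorname{Re}w>0$ and $|w|\le1/K_0$. By Cauchy's estimates, $\tau^{(j)}(w)/j!\to t_j$ as $w\downarrow0$.

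### A.1 Derivatives of $\ell$ and moments

For $w\in(0,\bar w)$, set
$$u=u(w)=\frac{A^{1/2}v}{\sqrt{1+w\,v^\top Av}},\qquad M_j(w)=\mathbb E|u|^{2j+2}.$$
By (5), $\mathbb E\,uu^\top=I$. Moreover, $w|u|^2<1$.

**Lemma A.1.**

1. *The matrix $A(w)$ is nondecreasing in $w$, and $M_1\le\ell'$. If $wM_1\le1/2$, then $\ell'\le2M_1$.*
2. *Let $j\ge2$. If $\ell'\le K$ and $M_{j-1}\le K$ at some point, then at that point*
$$M_j-K'\le|\ell^{(j)}|/j!\le K'(1+M_j),\qquad K'=K'(j,d,K).$$
3. *Given $\kappa,K>0$, there is $r=r(d,\kappa,K)>0$ with the following property. If $w_*\ge\kappa$ and $\ell'(w_*)\le K$, then $\ell-\ell(w_*)$ extends holomorphically to $|w-w_*|<r$ and is bounded there by $q$.*

*Proof.* 1. Fix $w_*$, and let $A_*=A(w_*)$ and $u=u(w_*)$. Write
$$w=w_*+s,\qquad A(w)=A_*^{1/2}(I+C)A_*^{1/2},\qquad C=\sum_{j\ge1}C_js^j.$$
Equation (5) becomes
$$\mathbb E\frac{uu^\top}{1+u^\top Vu}=(I+C)^{-1},\qquad V=sI+(w_*+s)C.\tag{9}$$
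On symmetric matrices with the Frobenius inner product, define $\mathcal TH=\mathbb E[(u^\top Hu)uu^\top]$. This operator is self-adjoint and nonnegative, preserves positive semidefiniteness, and has norm at most $M_1$. For $H\ne0$,
$$w_*\,\mathbb E(u^\top Hu)^2\le\mathbb E\bigl[w_*|u|^2|Hu|^2\bigr]<\mathbb E|Hu|^2=\|H\|_F^2 .$$
Thus $\rho:=\|w_*\mathcal T\|<1$.

The terms of order $s$ in (9) give $C_1=(1-w_*\mathcal T)^{-1}\mathcal TI$. By the Neumann series, $C_1\succeq\mathcal TI\succeq0$. Since $\ell'=\operatorname{tr}C_1$ and $\langle I,\mathcal TI\rangle=M_1$, we obtain $M_1\le\ell'\le M_1/(1-\rho)$. This proves item 1.

2. We next bound the spectral gap in terms of $\ell'$. Put $V_1=I+w_*C_1=(1-w_*\mathcal T)^{-1}I\succeq I$. Since $|u^\top Hu|\le u^\top|H|u$, the operator $\mathcal T$ has a positive semidefinite leading eigenvector of unit norm. The trace of this eigenvector is at least $1$. The spectral decomposition therefore gives
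$$(1-\rho)^{-1}\le\langle I,(1-w_*\mathcal T)^{-1}I\rangle=q+w_*\ell'(w_*).\tag{10}$$

For $j\ge2$, the terms of order $s^j$ in (9) give
$$(1-w_*\mathcal T)C_j=(-1)^{j+1}\,\mathbb E\bigl[(u^\top V_1u)^juu^\top\bigr]+\Pi_j.\tag{11}$$
Here $\Pi_j$ is a universal polynomial in $w_*$, in the entries of $C_1,\dots,C_{j-1}$, and in the moments of $u$ of order at most $2j$.

Under the assumptions of item 2, relations (10), (11) and induction show that $C_1,\dots,C_{j-1}$ and $\Pi_j$ are bounded in terms of $j,d,K$. The quantity $\ell^{(j)}/j!$ differs from $\operatorname{tr}C_j$ by a polynomial in $C_1,\dots,C_{j-1}$. Taking the inner product of (11) with $V_1$ thus yields
$$\ell^{(j)}/j!=(-1)^{j+1}\,\mathbb E(u^\top V_1u)^{j+1}+O(1).$$
As $V_1$ is bounded and $V_1\succeq I$, item 2 follows.

3. If $w_*\ge\kappa$, then $|u|^2<1/\kappa$. The difference of the two sides of (9) is then holomorphic and uniformly bounded for complex $s$ and complex symmetric $C$ with $|s|,\|C\|<\kappa/4$. Its derivative in $C$ at the origin is $1-w_*\mathcal T$, whose inverse is bounded by (10). The implicit function theorem gives a holomorphic solution with $\|C\|\le1/2$ on a disc whose radius depends only on $d,\kappa,K$. Since $\ell-\ell(w_*)=\operatorname{tr}\ln(I+C)$, this proves item 3. ∎

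### A.2 The obstruction in odd dimensions

**Lemma A.2.** *Let $u\in\mathbb R^q$ have all moments finite, with $\mathbb E\,uu^\top=I$. Let $A=I+\sum_{j\ge1}A_jw^j$ be the formal power series determined by*
$$\sum_{j\ge0}(-w)^j\,\mathbb E\bigl[(u^\top Au)^juu^\top\bigr]=A^{-1}.\tag{12}$$
*Then $\ln\det A\ne\sum_{j\ge1}t_jw^j$ as formal series.*

*Proof.* Suppose that the two series coincide. Put $\mu_j=\mathbb E|u|^{2j+2}$.

1. *We show that $\mu_j\le\varrho^{-j}j!$ for some $\varrho>0$.* We write $\ll$ for coefficientwise majorization, in the operator norm for matrices. With all sums over $j\ge1$, set
$$a=\sum\|A_j\|w^j,\quad \mu=\sum\mu_jw^j,\quad T=\sum|t_j|w^j,\quad b=\frac{a^2}{1-a}+\sum\mu_jw^j\bigl((1+a)^j-1\bigr).$$
Expanding both sides of (12) and the logarithm around $A=I$ gives
$$A-I+\sum(-w)^j\,\mathbb E\bigl[|u|^{2j}uu^\top\bigr]\ll b,\qquad \ln\det A-\operatorname{tr}(A-I)\ll qb .$$
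Hence $a\ll\mu+b$ and, after taking traces, $\mu\ll T+2qb$. Therefore
$$a+\mu\ll2T+5qb.\tag{13}$$

For a series $f$ with nonnegative coefficients, let $[f]_n=\sum_{j\le n}f_j\varrho^j/j!$. This functional is submultiplicative. Since $a$ has no constant term, $[a^l]_n\le[a]_{n-1}^l$ for $l\ge2$. The series $a^l$ contains only powers $w^i$ with $i\ge l$, and for these $\binom jl\le\binom{i+j}{j}$. Consequently,
$$\Bigl[\sum_{j\ge1}\binom jl\mu_jw^ja^l\Bigr]_n\le[\mu]_{n-1}[a]_{n-1}^l\qquad(l\ge1).$$
By (13), the numbers $Y_n=[a+\mu]_n$ satisfy $Y_0=0$ and
$$Y_n\le2[T]_n+\frac{5qY_{n-1}^2}{1-Y_{n-1}}\qquad\text{if }Y_{n-1}<1.$$
By (8), we can choose $\varrho$ so that $[T]_n\le1/(80q)$ for all $n$. Induction gives $Y_n\le1/(20q)$, which proves the claim.

2. *We solve (12) for complex $\lambda$.* Let
$$\mathcal D=\{\lambda\in\mathbb C:\operatorname{dist}(\lambda,(-\infty,0])>\Lambda\},\qquad K=8(\mu_1+\mu_2),$$
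where $\Lambda\ge4K$ is large. For $\lambda\in\mathcal D$ and complex symmetric $A$ in the ball $\|A-I\|\le K/|\lambda|$, set
$$\mathcal M(A)=\Bigl(\mathbb E\frac{uu^\top}{1+wZ}\Bigr)^{-1}=\Bigl(I-\mathbb E\frac{Z\,uu^\top}{\lambda+Z}\Bigr)^{-1},\qquad Z=u^\top Au.$$
We have $\bigl|Z-|u|^2\bigr|\le K|u|^2/|\lambda|$. If $|u|^2\le2|\lambda|$, this is at most $2K\le\Lambda/2$. Otherwise it is at most $|u|^2/4$, while $\bigl|\lambda+|u|^2\bigr|\ge|u|^2/2$. In both cases,
$$|\lambda+Z|\ge\frac12\bigl|\lambda+|u|^2\bigr|\ge\frac{|\lambda|}{2(1+|u|^2)}.\tag{14}$$
It follows that $\mathbb E[Zuu^\top/(\lambda+Z)]$ has norm at most $K/(2|\lambda|)$. Its derivative in $A$ has norm at most $4\,\mathbb E[|u|^4(1+|u|^2)^2]/|\lambda|$.

So, for large $\Lambda$, the map $\mathcal M$ is a $\frac12$-contraction of the ball into itself. Its iterates starting from $I$ are holomorphic in $\lambda$ and converge uniformly to a fixed point $A(w)$. The function $\ell=\operatorname{tr}\ln A(w)$ is therefore holomorphic and bounded for $\lambda\in\mathcal D$.

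3. *We show that $\ell=\tau$ on $\mathcal D$.* Consider the truncated map
$$\mathcal M_n(A)=\Bigl(\sum_{j=0}^n(-w)^j\,\mathbb E[Z^juu^\top]\Bigr)^{-1}.$$
Fix a small $\eta>0$, independent of $n$. For $|w|\le\eta/n$, part 1 gives
$$\sum_{j=1}^nj\,(2|w|)^j\mu_j\le\sum_{j\ge1}j\,(2\eta/\varrho)^j,$$
which is small. Hence $\mathcal M_n$ is a $\frac12$-contraction of the ball $\|A-I\|\le1/2$ into itself. Its fixed point $A^{[n]}(w)$ is holomorphic in $|w|<\eta/n$, and its Taylor coefficients of orders $1,\dots,n$ are $A_1,\dots,A_n$.

The function $\operatorname{tr}\ln A^{[n]}-\sum_{j\le n}t_jw^j$ is bounded on this disc uniformly in $n$, and has a zero of order at least $n+1$ at the origin. By the Schwarz lemma, it is $O(2^{-n})$ for $|w|\le\eta/(2n)$.

Now let $\operatorname{Re}\lambda\ge\Lambda'$ with $\Lambda'>\Lambda$ large, and take $n=\lfloor\eta|\lambda|/2\rfloor$. By (14), $|1+wZ|\ge1/2$ at $A=A(w)$. So the remainder of the geometric series satisfies
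$$\Bigl\|\mathbb E\frac{(-wZ)^{n+1}uu^\top}{1+wZ}\Bigr\|\le2(2|w|)^{n+1}\mu_{n+1}=O(2^{-n}).$$
Thus $A-\mathcal M_n(A)=O(2^{-n})$, and the contraction property gives $A-A^{[n]}=O(2^{-n})$. By (8), also $\tau-\sum_{j\le n}t_jw^j=O(2^{-n})$. Altogether,
$$\ell-\tau=O(e^{-c|\lambda|})\quad\text{for }\operatorname{Re}\lambda\ge\Lambda',\qquad c>0.$$

If $f\not\equiv0$ is bounded and holomorphic in this closed half-plane, then $\int\ln|f(\Lambda'+it)|\,(1+t^2)^{-1}dt>-\infty$ [18, Ch. III]. Hence $\ell=\tau$ in the half-plane, and therefore on the connected set $\mathcal D$.

4. By parts 2 and 3, $\tau$ is bounded on $\mathcal D$. By Cauchy's estimate and the definition of $\tau$, the derivative $h'$ is then bounded at the points $\alpha=i\Lambda-n$, $n\in\mathbb N$. However, $\Psi'(\alpha)=\sum_{j\ge0}(\alpha+j)^{-2}$, so at these points
$$\frac{h'(\alpha)}{\lambda}\longrightarrow\frac{\pi^2}{\sin^2(\pi i\Lambda)}-\frac{\pi^2}{\sin^2(\pi i\Lambda+\pi k)}=-\frac{\pi^2}{\sinh^2\pi\Lambda}-\frac{\pi^2}{\cosh^2\pi\Lambda}\ne0 .$$
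The equality holds because $k$ is half an odd integer. Since $|\lambda|\to\infty$, this is a contradiction. ∎

**Corollary A.1.** *There are no distributions $P_i$ and points $w_i\to0$ in the domains of $\Delta_i$ such that $\Delta_i^{(j)}(w_i)\to0$ for every $j\ge1$.*

*Proof.* Otherwise, $\ell_i^{(j)}(w_i)/j!\to t_j$ for all $j$. By items 1 and 2 of Lemma A.1 and induction on $j$, each moment of $u_i(w_i)$ is bounded in $i$. Along a subsequence, $u_i(w_i)$ converges in distribution, together with all moments, to some $u$ with $\mathbb E\,uu^\top=I$.

By the formula for $C_1$ and by (11), the coefficients $C_j$ converge to those determined by (9) for this $u$ and $w_*=0$. These are the coefficients $A_j$ in (12). Hence $\ln\det A=\sum t_jw^j$, contrary to Lemma A.2. ∎

### A.3 Proof of the theorem

Let $w_0=1/(2\alpha_0+d)<1/q$. By Lemma 2.1, the equilibria with $\alpha\ge\alpha_0$ correspond bijectively to the zeros of $g$ in the interval $J\cap[\alpha_0,\infty)$. By (4), (6) and Rolle's theorem, it suffices to bound the number of zeros of $\Delta'$ in $(0,w_0]$.

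Suppose that there is no bound. By the pigeonhole principle, there are distributions $P_i$ such that $\Delta_i'$ has $i$ zeros $\zeta_1<\dots<\zeta_i$ in an interval whose length tends to $0$. These zeros depend on $i$. Passing to a subsequence, we assume that the intervals converge to a point $w_*\in[0,w_0]$. All bounds below are uniform in sufficiently large $i$, and we omit this index from $A$, $\ell$, $M_j$ and $\Delta$.

1. *The case $w_*=0$.* If $w\le w'$ and $A(w')\preceq2A(w)$, then monotonicity of $A$ gives $|u(w')|^2\le2|u(w)|^2$. Hence
$$M_j(w')\le2^{j+1}M_j(w).\tag{15}$$

At the first zero, $M_1(\zeta_1)\le\ell'(\zeta_1)=\tau'(\zeta_1)\le K$. As long as $w\in[\zeta_1,\zeta_i]$ satisfies $\ell(w)-\ell(\zeta_1)\le\ln2$, monotonicity gives $A(w)\preceq2A(\zeta_1)$. Then $M_1(w)\le4K$ by (15), and $\ell'(w)\le8K$ by Lemma A.1. Since $\zeta_i\to0$, the difference $\ell(w)-\ell(\zeta_1)$ never reaches $\ln2$. Thus $\ell'$ and $M_1$ are bounded on $[\zeta_1,\zeta_i]$, and (15) holds for all $w\le w'$ in this interval.

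Set $n_1=1$ and $n_j=n_{j-1}+j-1$. We claim that $M_j$ and $\ell^{(j)}$ are bounded on $[\zeta_{n_j},\zeta_i]$ for each fixed $j$. This has been shown for $j=1$. Assume it for $j-1$. By Rolle's theorem, $\Delta^{(j)}$ vanishes at some $\xi\in[\zeta_{n_{j-1}},\zeta_{n_j}]$. So $\ell^{(j)}(\xi)=\tau^{(j)}(\xi)$ is bounded, and item 2 of Lemma A.1 bounds $M_j(\xi)$. By (15), $M_j$ is bounded on $[\xi,\zeta_i]$. The same item then bounds $\ell^{(j)}$ there, which proves the claim.

For large $i$, the function $\Delta^{(j)}$ also has a zero in $[\zeta_{n_{j+1}},\zeta_i]$, where $\Delta^{(j+1)}$ is bounded. Hence $\Delta^{(j)}(\zeta_i)=O(\zeta_i)\to0$ for every $j\ge1$. This contradicts Corollary A.1.

2. *The case $w_*>0$.* Fix $\kappa\in(0,w_*)$ and put $K=1+\max_{[\kappa,w_0]}|\tau'|$. Take $r$ from item 3 of Lemma A.1, decreased so that $\tau$ is holomorphic and bounded in the $r$-neighborhood of $[\kappa,w_0]$.

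Applying that item at $\zeta_1$, we see that the functions $\Delta'$ are holomorphic and uniformly bounded in $|w-w_*|<r/2$. The number of their zeros in any neighborhood of $w_*$ tends to infinity. By the theorems of Montel and Hurwitz, $\Delta'\to0$ locally uniformly in this disc.

In particular, $\ell'\le K$ at the point $w'=\max(\kappa,w_*-r/4)$ for large $i$. So the functions $\Delta'$ are holomorphic and uniformly bounded in $|w-w'|<r/2$ as well, and they tend to zero there by Vitali's theorem. After finitely many such steps, we obtain $\Delta^{(j)}(\kappa)\to0$ for all $j\ge1$.

Since $\kappa$ is arbitrary, a diagonal subsequence contradicts Corollary A.1. ∎

## Appendix B. Proofs of Theorems 4.1 and 4.2

### B.1 An inequality on a semicircle

The upper semicircle with diameter $[-k,0]$ consists of the points $\alpha=-k/(1+ic)$ with $c>0$. At these points, $\arg\alpha=\pi-\arctan c$.

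**Lemma B.1.** *For every integer $k\ge1$, the function $R$ in (7) satisfies $\operatorname{Im}R(\alpha)\ge\frac12\arctan c$ on this semicircle.*

*Proof.* For $k=1$, we have $\operatorname{Im}R=c$. Let $k\ge2$.

1. Put $\xi(t)=1+kt/\alpha=1-t-ict$ and $f=-\frac d{dt}[(1-t)\ln\xi]$. Then $R=\sum_{j=0}^{k-1}f(j/k)$ and $\int_0^1f\,dt=0$. From $f'=2\xi'/\xi+(1-t)(\xi'/\xi)^2$, we find
$$-\operatorname{Im}f'(t)=p(t):=\frac{2c^3t}{\bigl((1-t)^2+c^2t^2\bigr)^2}.$$
Integrating by parts on each cell $[j/k,(j+1)/k]$ gives
$$\operatorname{Im}R=\int_0^1\omega(t)\,p(t)\,dt,\qquad\omega(t)=\lceil kt\rceil-kt.$$

2. On a cell with $j\le k-2$, use $\omega=j+1-kt\in(0,1)$ as the variable. Each of the three functions
$$\frac{(1-t)^4p}{t},\qquad\frac{t}{1-\omega},\qquad\frac{1+\omega}{1-t}$$
is nondecreasing in $\omega$. So $p$ is a nondecreasing multiple of $(1-\omega)(1+\omega)^{-4}$. By Chebyshev's integral inequality, the $p$-weighted mean of $\omega$ over the cell is at least
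$$\frac{\int_0^1\omega(1-\omega)(1+\omega)^{-4}d\omega}{\int_0^1(1-\omega)(1+\omega)^{-4}d\omega}=\frac{1/24}{5/24}=\frac15.$$
On the last cell, $\omega=k(1-t)\ge2(1-t)$. Substituting $t=1/(1+cr)$, we obtain
$$\operatorname{Im}R\ge\int_0^1\min\Bigl\{2(1-t),\frac15\Bigr\}p\,dt=\int_0^\infty\min\Bigl\{2cr,\frac{1+cr}5\Bigr\}\frac{2\,dr}{(1+r^2)^2}=:\mathcal I(c).$$

3. The last minimum equals $\frac15[1+cr-(1-9cr)_+]$. Hence, for $c\ge1/2$,
$$5\,\mathcal I(c)\ge\frac\pi2+c-\frac1{9c}\ge c+\frac43>\frac52\arctan c.$$
The last inequality holds because $\frac52\arctan c-c$ is maximal at $c=\sqrt{3/2}$, where it is less than $2.5-1.2$.

The function $\mathcal I$ is concave, with $\mathcal I(0)=0$. So for $0<c\le1/2$, we have $\mathcal I(c)\ge2c\,\mathcal I(1/2)\ge\frac{11}{15}c>\frac12\arctan c$. ∎

### B.2 Construction of the distribution

For $k>0$, let $\mathcal U=\{\operatorname{Im}\alpha>0,\ |\alpha+k/2|>k/2\}$.

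**Lemma B.2.** *Let $\Theta$ satisfy the following conditions.*

- (a) *$\Theta-\ln\alpha$ is holomorphic outside $[-k,0]$ and vanishes at infinity. On $(0,\infty)$, $\Theta$ is real and $\Theta'>0$.*
- (b) *$\Theta=-b/\alpha+O(\ln(1/|\alpha|))$ as $\alpha\to0$, for some $b>0$.*
- (c) *At each point of the closed semicircle other than $0$, the lower limit of $\operatorname{Im}\Theta$ from within $\mathcal U$ is at least $\pi$.*

*Then there is a bounded random variable $X>0$ with infinite support such that*
$$\mathbb E\frac{X}{e^{\Theta(\alpha)}+X}=\frac k{\alpha+k}\qquad\text{for all }\alpha>0.\tag{16}$$

*Proof.* 1. We show that each $\zeta$ with $0<\operatorname{Im}\zeta<\pi$ has exactly one preimage in $\mathcal U$, counted with multiplicity. Remove from $\mathcal U$ small discs about $0$ and $-k$ and the exterior of a large disc. We count how often the image of the resulting boundary crosses the vertical ray that goes down from $\zeta$.

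The image of the positive real segment crosses this ray once, from left to right. The other pieces do not meet it:

- On the large arc, $\operatorname{Re}\Theta>\operatorname{Re}\zeta$.
- On the negative real segment, the arc about $-k$ and the semicircle, $\operatorname{Im}\Theta>\operatorname{Im}\zeta$.
- On the arc about $0$, we have $0\le\arg\alpha\le\pi/2+o(1)$. So $\operatorname{Im}\Theta-\operatorname{Re}\Theta\to+\infty$ uniformly, by (b).

The winding number about $\zeta$ is thus $1$, and the argument principle gives the claim.

2. The resulting inverse of $\Theta$ is holomorphic in the strip $0<\operatorname{Im}\zeta<\pi$. By uniqueness, it agrees near the real axis with the local inverses of the increasing bijection $\Theta:(0,\infty)\to\mathbb R$. By reflection, it extends to $|\operatorname{Im}\zeta|<\pi$.

Hence $a(s)=\Theta^{-1}(\ln s)$ is holomorphic on $\mathbb C\setminus(-\infty,0]$, is positive on $(0,\infty)$, and maps the upper half-plane into itself. The function $f=k/(k+a)$ is holomorphic on the same domain, is positive on $(0,\infty)$, and maps the upper half-plane into the lower one. Every such function has a Stieltjes representation [19, Chs. 6, 7]
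$$f(s)=f(\infty)+\int_{[0,\infty)}\frac{\varrho(dt)}{s+t},\qquad\varrho\ge0.$$
Here $f(\infty)=0$ and $f(0+)=1$. So $\varrho(\{0\})=0$, and $\varrho(dt)/t$ is a probability distribution. A random variable $X$ with this distribution satisfies (16).

3. By (a), $e^\Theta$ is univalent near infinity and real on the real axis there. Thus $f$ continues across the far part of the negative half-axis with real values, and $X$ is bounded by the Stieltjes inversion formula. If $X$ had finite support, then $a$ would be rational. This is impossible because $a(s)\sim b/\ln(1/s)$ as $s\downarrow0$. ∎

### B.3 Proof of Theorem 4.1

We apply Lemma B.2 to $\Theta=\ln\alpha+2R$. For $\alpha>0$,
$$R'=(\alpha+k)\sum_{j=0}^{k-1}\frac1{(\alpha+j)^2}-\frac k\alpha>(\alpha+k)\int_0^k\frac{dt}{(\alpha+t)^2}-\frac k\alpha=0,$$
so (a) holds. Condition (b) holds with $b=2k$. Condition (c) follows from Lemma B.1 and the continuity of $R$ at $-k$.

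For $P=P_X$, $m=0$ and $S=\operatorname{diag}(s_1,\dots,s_d)$, system (2) reads
$$\mathbb E\frac X{s_1+X}=\frac k{\alpha+k},\qquad s_2=\dots=s_d=\frac\alpha k.\tag{17}$$
By (16), it is solved by $s_1=e^{\Theta(\alpha)}$. By (7), $h-\ln\det S$ is then constant, and so $g$ is constant by (4). As $\alpha\to\infty$, all $s_i$ tend to infinity, so $g\to0$. Therefore $g\equiv0$, and $L$ is constant along the curve. Global minimality for $\alpha>1/2$ follows from Lemma 2.1. ∎

### B.4 Proof of Theorem 4.2

1. Let $d$ be arbitrary, let $X>0$ be bounded, and put $\gamma=\alpha/k$. Define
$$\mathcal J_X(\gamma)=\min_{s>0}\bigl[\ln s+(1+\gamma)\,\mathbb E\ln(1+X/s)\bigr].$$
The minimizer $s(\gamma)$ is the unique root of $\mathbb E[X/(s+X)]=1/(1+\gamma)$, and it is nondegenerate. For $X\equiv1$, we get $\mathcal J_1=(1+\gamma)\ln(1+\gamma)-\gamma\ln\gamma$. By (17) and Lemma 2.1, for $\alpha>1/2$ the profile loss $\mathcal L(\alpha)=\min_{m,S}L$ of $P_X$ is
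$$\mathcal L(k\gamma)=\ln\frac{\Gamma(k\gamma)}{\Gamma(k\gamma+k)}+\frac{d-1}2\mathcal J_1(\gamma)+\frac12\mathcal J_X(\gamma).\tag{18}$$

2. Assume that $X$ has infinite support, and fix $0<\gamma_1<\dots<\gamma_{2n+1}$. The functions $1$ and $\ln(1+t/s(\gamma_i))$, $1\le i\le2n+1$, are linearly independent on the support of $X$. Indeed, a linear combination that vanishes there vanishes identically by analyticity, while the logarithms have distinct singularities.

So there is a bounded function $\psi$ with
$$\mathbb E\,\psi(X)=0,\qquad\mathbb E\bigl[\psi(X)\ln(1+X/s(\gamma_i))\bigr]=(-1)^{i+1}.$$
Let $X'$ have density $1+\delta\psi$ with respect to the distribution of $X$. Differentiating the minimum in $\delta$ gives
$$\mathcal J_{X'}(\gamma_i)=\mathcal J_X(\gamma_i)+(-1)^{i+1}(1+\gamma_i)\,\delta+O(\delta^2).\tag{19}$$

3. *Proof of item 1.* Take $X$ from the proof of Theorem 4.1, and choose the points $\alpha_i=k\gamma_i$ in $U$. The profile loss of $P_X$ is constant. By (18) and (19), for small $\delta>0$ the profile loss of $P_{X'}$ satisfies
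$$\mathcal L(\alpha_{2i})<\min\{\mathcal L(\alpha_{2i-1}),\mathcal L(\alpha_{2i+1})\},\qquad i=1,\dots,n.\tag{20}$$

Approximate $P_{X'}$ weakly by empirical distributions of finite sets in general position inside a fixed ball. The losses converge in $C^2$ on compact parameter sets. The nondegenerate minimizers at $\alpha_1,\dots,\alpha_{2n+1}$ therefore persist as solutions of (2), and they remain global minimizers by Lemma 2.1.

Hence (20) holds for a finite training set, whose profile loss is defined and smooth on $[\alpha_1,\infty)$. It has a local minimum in each interval $(\alpha_{2i-1},\alpha_{2i+1})$, and each of these gives a local minimum of $L$.

4. *Proof of item 2.* For fixed $\gamma$ and $d\to\infty$, Stirling's formula turns (18) into
$$2\mathcal L(k\gamma)=c_d+\mathcal F_X(\gamma)+o(1),\qquad\mathcal F_X=\ln(1+1/\gamma)-\mathcal J_1+\mathcal J_X,$$
where $c_d$ does not depend on $\gamma$. We apply Lemma B.2, with $1$ in place of $k$, to
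$$\Theta(\gamma)=\ln\gamma-\ln(1+1/\gamma)-1/\gamma.$$
Conditions (a) and (b) are immediate. On the semicircle, $\operatorname{Im}\Theta=\frac{3\pi}2-\arctan c+c>\pi$. Near $-1$, we have $\operatorname{Im}\Theta=2\pi-\arg(1+\gamma)+o(1)$. So (c) holds too.

For the resulting $X$, we have $\ln s(\gamma)=\Theta(\gamma)$. Hence $\mathcal J_X'=\mathbb E\ln(1+X/s(\gamma))$ and $\mathcal J_X''=-\Theta'/(1+\gamma)$. It follows that
$$\mathcal F_X''=\frac1{\gamma^2}-\frac1{(1+\gamma)^2}+\frac1{\gamma(1+\gamma)}-\frac1{1+\gamma}\Bigl(\frac2\gamma-\frac1{1+\gamma}+\frac1{\gamma^2}\Bigr)=0.$$
Since $\mathcal F_X'(\infty)=0$, the function $\mathcal F_X$ is constant.

Perturb $X$ as in part 2, with a fixed small $\delta>0$. For all sufficiently large $d$, the inequalities (20) then hold for $P_{X'}$ at the points $\alpha_i=k\gamma_i>\alpha_0$. Thus $N(d,\alpha_0)\ge n$ for all large odd $d$. ∎
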